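# Sharp Moment Thresholds for Stochastic Approximation Based Confidence Regions for Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic dual averaging (SDA) provides confidence regions for the solution of a stochastic variational inequality. Yan and Liu state the underlying limit theorems for a random calmness modulus with a finite moment of any order $p\ge1$. We determine which orders are needed. We work on a polytope, under strict complementarity, quadratic growth and finite noise variance at the solution, with step-sizes $\alpha_0k^{-\beta}$, $1/2<\beta<1$. If $p>2/(3\beta)$, the iterates converge almost surely and the last iterate is asymptotically normal. If $p\ge2/(1+\beta)$, the average is asymptotically normal. Below this order, the normal limit of the average and the consistency of the plug-in covariance estimator can both fail. Nevertheless, for smooth mappings and nondegenerate noise, plug-in intervals along the active face with critical value $z>\sqrt3$ keep at least their nominal asymptotic coverage whenever $p>\max\{\frac{2+2\beta}{1+3\beta},\frac4{1+4\beta}\}$. Strongly monotone examples in $\mathbb R^3$ show that the thresholds for almost sure convergence, normality of the average and coverage cannot be lowered, and that $\sqrt3$ cannot be lowered uniformly in $\beta$.

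## 1 Introduction

Given a convex set $\mathcal C\subset\mathbb R^n$, a random vector $\xi$ and a mapping $F$, the stochastic variational inequality problem (SVIP) asks for $x^*\in\mathcal C$ with
$$(x-x^*)^Tf(x^*)\ge0\quad\forall x\in\mathcal C,\qquad f(x):=\mathbb E[F(x,\xi)].\tag{1.1}$$
When $f$ is available only through samples, one uses sample average approximation (SAA) or stochastic approximation (SA), and would like to attach a confidence region to the output. For SAA, such regions were constructed by Lu and Budhiraja [2].

For SA, the starting point is the normal limit of the averaged iterates, due to Polyak and Juditsky [3]. Duchi and Ruan [4] proved it for SDA on polyhedra, and Chen et al. [5] gave online covariance estimators for stochastic gradient descent. Yan and Liu [1] carried this programme over to (1.1), and added regions centered at the last iterate. Their assumption on the random mapping is
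$$\|F(x,\xi)-F(x^*,\xi)\|\le L(\xi)\|x-x^*\|,\qquad \mathbb E[L^p]<\infty\ \text{ for some }p\ge1,\tag{1.2}$$
together with finite variance of $F(x^*,\xi)$. When $p<2$, this allows infinite variance away from the solution. The results of [4] on which their proofs rest do not allow it. Later work on nonsmooth SA assumes four moments for normality [6] and eight for covariance estimation [7].

Work on heavy-tailed SA addresses a different situation. In [8, 9, 10] the noise already has infinite variance at $x^*$, and the limits are stable. In [8] the state-dependent noise has finite variance, and in [10] the Lipschitz constant is deterministic. Li et al. [11] allow a heavier state-dependent part, again with infinite variance at $x^*$. To our knowledge, the moments of $L$ needed for Gaussian inference have not been determined.

In this paper we determine them. For step-sizes $\alpha_0k^{-\beta}$ with $1/2<\beta<1$, put
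$$p_0=\frac2{3\beta},\qquad p_1=\max\Big\{\frac{2+2\beta}{1+3\beta},\frac4{1+4\beta}\Big\},\qquad p_2=\frac2{1+\beta}.$$
Then $\max\{1,p_0\}<p_1<p_2<4/3$. The following table holds under Assumption 2.1 below. Its middle row also uses Assumption 3.1, and concerns linear functionals that are not constant on the active face.

| Conclusion | Always true if | Counterexample if |
|---|---|---|
| $x_k\to x^*$ almost surely | $p>p_0$ | $1\le p<p_0$ |
| Plug-in intervals around the average have at least nominal asymptotic coverage for $z>\sqrt3$ | $p>p_1$ | $1\le p<p_1$; coverage tends to $0$ along a subsequence |
| The average is asymptotically normal at rate $\sqrt k$ | $p\ge p_2$ | $1\le p<p_2$ |

For $p>p_0$ we also prove that the last iterate is asymptotically normal and, under Assumption 3.1, that its plug-in region is valid at every level. In the range $\beta>2/3$ that [1] uses for the last iterate, $p=1$ therefore suffices. In contrast, [1, Theorem 2.1] on the average is false as stated when $p<p_2$.

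The thresholds have a simple origin. The largest of $k$ moduli has size about $k^{1/p}$, and it multiplies an error of size $k^{-\beta/2}$. It moves the iterate by $k^{1/p-3\beta/2}$, which gives $p_0$. It adds $k^{1/p-\beta/2}$ to the sum of the iterates, which gives $p_2$.

The error that it multiplies is nearly Gaussian, so the Studentized average behaves like a self-normalized Gaussian scale mixture. An inequality of Bakirov and Székely [12, 13] then protects all levels above $2\Phi(\sqrt3)-1\approx91.7\%$, although the average need not have a normal limit. (Ibragimov and Müller [14] used their work for inference from grouped data.) While the displaced iterate returns, it interacts with the curvature of $f$ and with further noise. The plug-in estimator misses these two effects, and the larger of them reaches $\sqrt k$ at $p_1$.

We do not decide the boundary cases $p=p_0$, $p=p_1$ and $z=\sqrt3$, and we do not study batch-means estimators.

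Section 2 proves convergence and the two normal limits. Section 3 treats the plug-in method, and Section 4 gives the counterexamples. Quoted tools are stated in the Appendix.

Throughout, $c$ and $C$ are positive constants that may change from line to line, $\Phi$ is the standard normal distribution function, and $\mathbf e_j$ are the unit vectors. A sum over $i$ without limits runs over $1\le i\le k$. We write $\mathcal F_k=\sigma(\xi_1,\dots,\xi_{k-1})$ and $L_k=L(\xi_k)$.

## 2 Asymptotic normality

The SDA method of [4] starts from $y_1=0$ and uses iid samples $\xi_k$:
$$x_k=\Pi_{\mathcal C}(y_k),\qquad y_{k+1}=y_k-\alpha_kF(x_k,\xi_k),\qquad\alpha_k=\alpha_0k^{-\beta}.\tag{2.1}$$
Here $\Pi_{\mathcal C}$ is the Euclidean projection, $\alpha_0>0$ and $\beta\in(1/2,1)$. Put $\Delta_k=x_k-x^*$ and $\bar x_k=k^{-1}\sum x_i$.

**Assumption 2.1.** The set $\mathcal C$ is a bounded polyhedron, $x^*$ solves (1.1), and the following hold.

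(i) Condition (1.2) holds on $\mathcal C$, and $\|f(x)-f(x^*)-H(x-x^*)\|\le C\|x-x^*\|^2$ on $\mathcal C$, where $H=\nabla f(x^*)$.

(ii) $-f(x^*)\in\operatorname{ri}\mathcal N_{\mathcal C}(x^*)$, the relative interior of the normal cone.

(iii) $(x-x^*)^Tf(x)\ge\mu\|x-x^*\|^2$ on $\mathcal C$, for some $\mu>0$.

(iv) $\Sigma=\operatorname{Cov}(F(x^*,\xi))$ is finite.

These are Assumptions 2.1 and 2.2 of [1], except that (iii) is global. It is the growth condition behind the convergence theorem of [4], which [1] invokes, and it follows from strong monotonicity. Since $p$ can always be decreased, we take $p<2$ in the proofs.

Let $\mathcal T=\mathcal N_{\mathcal C}(x^*)^\perp$, and suppose that $r=\dim\mathcal T\ge1$. Let the columns of $Q$ be an orthonormal basis of $\mathcal T$. Define
$$G=Q^THQ,\qquad\bar\Sigma=Q^T\Sigma Q,\qquad\Gamma=QG^{-1}\bar\Sigma G^{-T}Q^T,\qquad\Sigma_1=\int_0^\infty e^{-Gt}\bar\Sigma e^{-G^Tt}\,dt.$$
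We have $Q^Tf(x^*)=0$, so (i) and (iii) give $u^TGu\ge\mu\|u\|^2$.

**Theorem 2.1.** Suppose that Assumption 2.1 holds with $p>p_0$. Then, almost surely, $x_k\to x^*$, and $x_k$ has the same active constraints as $x^*$ for all large $k$.

*Proof.* Let $\psi(y)=\|y-x^*\|^2-\|y-\Pi_{\mathcal C}(y)\|^2$, twice the Fenchel coupling of [15]. Write $x=\Pi_{\mathcal C}(y)$, $\Delta=x-x^*$ and $D=1+\operatorname{diam}\mathcal C$. Then $\nabla\psi(y)=2\Delta$ and $\psi(y)=\|\Delta\|^2+2(y-x)^T\Delta\ge\|\Delta\|^2$.

Choose $\rho\in(0,1/2)$ so that constraints inactive at $x^*$ stay inactive within distance $\rho$. If $\|\Delta\|<\rho$, then $y-x$ is a nonnegative combination of normals of constraints active at both $x$ and $x^*$. Hence
$$y-x\in\mathcal N_{\mathcal C}(x^*),\qquad(y-x)^T\Delta=0,\qquad\psi(y)=\|\Delta\|^2.\tag{2.2}$$
The projection is nonexpansive and takes values in $\mathcal C$, so for all $y$ and $h$,
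$$\psi(y+h)\le\psi(y)+2\Delta^Th+\min\{\|h\|^2,2D\|h\|\}.\tag{2.3}$$

Put $W_k=(\psi(y_k)+\alpha_k)^{1/2}$, $m_k=\min\{W_k,D\}$ and $h=y_{k+1}-y_k$. We claim that
$$W_{k+1}^p\le W_k^p+pW_k^{p-2}\Delta_k^Th+6W_k^{p-2}\min\{\|h\|^2,m_k^{2-p}\|h\|^p\}.\tag{2.4}$$
If $\|h\|\le m_k$ or $m_k=D$, this follows from (2.3), $\alpha_{k+1}\le\alpha_k$ and the concavity of $t^{p/2}$. Otherwise $\|h\|>W_k=m_k$. Then $W_{k+1}^p\le(W_k+\|h\|)^p\le4\|h\|^p$ and $pW_k^{p-2}|\Delta_k^Th|\le2\|h\|^p$, which proves (2.4).

Let $\epsilon_k=\mathbb E\min\{\alpha_k^2L^2,\alpha_k^pL^p\}$. Dominated convergence gives $\epsilon_k=o(\alpha_k)$, also for $p=1$. Since $\|h\|\le\alpha_k(\|F(x^*,\xi_k)\|+L_km_k)$, the minimum in (2.4) has conditional mean at most $C(\alpha_k^2+\epsilon_km_k^2)$. By (2.2), $m_k^2\le C(\|\Delta_k\|^2+\alpha_k)$. Using (iii) and $W_k^2\ge\alpha_k$, we obtain for large $k$
$$\mathbb E[W_{k+1}^p\mid\mathcal F_k]\le W_k^p-c\alpha_km_k^2W_k^{p-2}+C\alpha_k^{1+p/2}.\tag{2.5}$$
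Multiply by $\alpha_k^{p-1}$. As $p>p_0$, we have $\sum_k\alpha_k^{3p/2}<\infty$. Lemma A.1, applied to $\alpha_k^{p-1}W_k^p$, gives $\sum_k\alpha_k^pm_k^2W_k^{p-2}<\infty$ almost surely.

Next, the minimum in (2.3) is at most $2D\min\{\|h\|^2,\|h\|^p\}$. Its conditional mean is therefore at most $C\alpha_k^2+C\min\{\epsilon_k,\alpha_k^p\|\Delta_k\|^p\}$. For large $k$, if $\|\Delta_k\|<\rho$, then $m_k=W_k\ge\|\Delta_k\|$. If $\|\Delta_k\|\ge\rho$, then $C\epsilon_k\le\mu\alpha_k\|\Delta_k\|^2$. In both cases
$$\mathbb E[\psi(y_{k+1})\mid\mathcal F_k]\le\psi(y_k)-\mu\alpha_k\|\Delta_k\|^2+C\alpha_k^2+C\alpha_k^pm_k^2W_k^{p-2}.$$
By Lemma A.1, $\psi(y_k)$ converges and $\liminf\|\Delta_k\|=0$. By (2.2) the limit is $0$, so $x_k\to x^*$.

For identification we follow the idea of [4]. The strong law and (1.2) give $k^{-1}\sum F(x_i,\xi_i)\to f(x^*)$. Summation by parts then gives $(y_k-x_k)/\sum_{i<k}\alpha_i\to-f(x^*)$. By (ii) and (2.2), $y_k-x_k\in\operatorname{ri}\mathcal N_{\mathcal C}(x^*)$ for large $k$. The linear function $v\mapsto v^T\Delta_k$ is nonpositive on this cone and vanishes at a relative interior point. It thus vanishes on the cone, that is, $\Delta_k\in\mathcal T$. ∎

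We now localize. Fix a large $N$, and let $\tau$ be the first $k\ge N$ with $\|\Delta_k\|\ge\rho$ or $\Delta_k\notin\mathcal T$. Put $\chi_k=\mathbf 1\{N\le k<\tau\}$. By Theorem 2.1, $P(\tau=\infty)\to1$ as $N\to\infty$. It therefore suffices to prove statements in probability on $\{\tau=\infty\}$, with constants depending on $N$, and we do so from now on.

Define $u_k=Q^T\Delta_k$, $g_k=Q^TF(x_k,\xi_k)$, $b_k=Q^TF(x^*,\xi_k)$ and the martingale differences
$$e_k=\chi_k\big(g_k-b_k-Q^Tf(x_k)\big),\qquad\|e_k\|\le(L_k+\mathbb EL)\chi_k\|u_k\|.$$
The $b_k$ are iid and centered, with covariance $\bar\Sigma$. By (2.2), $Q^T(y_k-x_k)=0$ for $k\ge N$, so
$$u_{k+1}=u_k-\alpha_kg_k,\qquad g_k=Gu_k+b_k+e_k+R_k,\qquad\|R_k\|\le C\|u_k\|^2.\tag{2.6}$$

For $j<k$ let $w_{j,k}=\alpha_j(I-\alpha_{k-1}G)\cdots(I-\alpha_{j+1}G)$, and put $\mathcal L[h]_k=-\sum_{j<k}w_{j,k}h_j$. We have $\|w_{j,k}\|\le C\alpha_j\exp(-c\sum_{j<l<k}\alpha_l)$. This gives the standard bounds, for $s>0$ and $t\ge0$,
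$$\sum_{j<k}\|w_{j,k}\|^s\alpha_j^t\le C\alpha_k^{s+t-1},\qquad\sum_{k>j}\|w_{j,k}\|^s\le C\alpha_j^{s-1}.\tag{2.7}$$
Write $u=U+V+Y$, where $U=\mathcal L[b]$ and $V=\mathcal L[e]$. Then $\mathbb E\|U_k\|^2\le C\alpha_k$, and (2.6) gives
$$\|Y_k\|\le O(e^{-ck^{1-\beta}})+C\sum_{N\le j<k}\|w_{j,k}\|\|u_j\|^2.\tag{2.8}$$

**Lemma 2.1.** Suppose that Assumption 2.1 holds with $p_0<p<2$. Then:

(a) $\mathbb E[\chi_k\|u_k\|^p]\le C\alpha_k^{p/2}$.

(b) $\sum g_i=O_P(k^{\beta/2})$.

(c) $\mathbb E\|V_k\|^p=o(\alpha_k^{3p/2-1})$.

(d) If $p>4/(1+4\beta)$, then $\sum\|u_i\|^2+\sum\|Y_i\|=o_P(\sqrt k)$.

*Proof.* (a) When $\chi_k=1$ we have $m_k=W_k$. By (2.5), $v_k=\mathbb E[\chi_kW_k^p]$ satisfies $v_{k+1}\le(1-c\alpha_k)v_k+C\alpha_k^{1+p/2}$ for $k\ge N$. Iterating gives the claim.

(b) Write $g_i=(u_i-u_{i+1})/\alpha_i$, sum by parts and use (a).

(c) Split $e_j$ according to whether $L_j\le M$, and center both parts conditionally on $\mathcal F_j$. The first part has second moment at most $C_M\mathbb E[\chi_j\|u_j\|^2]\le C_M\alpha_j^{p/2}$, by (a) and boundedness. The second has $p$-th moment $o(1)\alpha_j^{p/2}$ as $M\to\infty$. By Lemma A.2(a), for deterministic matrices $w_j$,
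$$\Big\|\sum_jw_je_j\Big\|_{L^p}\le\delta_M\Big(\sum_j\|w_j\|^p\alpha_j^{p/2}\Big)^{1/p}+C_M\Big(\sum_j\|w_j\|^2\alpha_j^{p/2}\Big)^{1/2},\tag{2.9}$$
where $\delta_M\to0$. With $w_j=w_{j,k}$, the right side is at most $C\delta_M\alpha_k^{3/2-1/p}+C_M\alpha_k^{1/2+p/4}$. Since $1/2+p/4>3/2-1/p$, (c) follows.

(d) Put $S_k=\sum\|u_i\|^2$. First, $\sum\|U_i\|^2=O_P(k^{1-\beta})$. Second, $(V_i)_{i\le k}$ is a sum of the martingale differences $-(w_{j,i}e_j\mathbf 1\{i>j\})_{i\le k}$ in $\mathbb R^{rk}$. Lemma A.2(a) and (2.7) give
$$\mathbb E\Big(\sum\|V_i\|^2\Big)^{p/2}\le C\sum_{j<k}\alpha_j^{p/2}\,\mathbb E\|e_j\|^p\le C\sum_{j<k}\alpha_j^p=o(k^{p/4}).$$
Third, the kernel $\|w_{j,k}\|$ has bounded row and column sums, so it is bounded on $\ell^1$ and $\ell^2$. Since $u_i\to0$, (2.8) gives $\sum\|Y_i\|^2\le O(1)+o(S_k)$ and $\sum\|Y_i\|\le O(1)+CS_k$. Hence $S_k\le o_P(\sqrt k)+o(S_k)$, which proves (d). ∎

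**Theorem 2.2.** Suppose that Assumption 2.1 holds.

(a) If $p>p_0$, then $(x_k-x^*)/\sqrt{\alpha_k}\xrightarrow{d}\mathcal N(0,Q\Sigma_1Q^T)$.

(b) If $p\ge p_2$, then $\sqrt k(\bar x_k-x^*)\xrightarrow{d}\mathcal N(0,\Gamma)$.

*Proof.* (a) The classical theory of the linear recursion [16, Section 3.3] gives
$$\alpha_k^{-1}\sum_{j<k}w_{j,k}\bar\Sigma w_{j,k}^T\to\Sigma_1,\qquad U_k/\sqrt{\alpha_k}\xrightarrow{d}\mathcal N(0,\Sigma_1).\tag{2.10}$$
Lemma 2.1(c) gives $V_k=o_P(\sqrt{\alpha_k})$, because $p\ge1$. In (2.8), the terms with $j<k/2$ are exponentially small. The others total at most
$$C\sup_{j\ge k/2}\|u_j\|\cdot\sum_{j<k}\|w_{j,k}\|\chi_j\|u_j\|=o(1)\,O_P(\sqrt{\alpha_k}).$$

(b) Take $p=p_2$. By (2.6) and Lemma 2.1(b),(d), $G\sum u_i=-\sum b_i-\sum e_i+o_P(\sqrt k)$. Since $1/p_2-\beta/2=1/2$, (2.9) bounds the $L^p$ norm of $\sum e_i$ by $C\delta_M\sqrt k+C_M\,o(\sqrt k)$. Thus $\sum e_i=o_P(\sqrt k)$, and the central limit theorem for $\sum b_i$ finishes the proof. ∎

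## 3 Estimator for the covariance matrix

### 3.1 Plug-in method

**Assumption 3.1.** (i) The mapping $F(\cdot,\xi)$ is continuously differentiable, and $\|\nabla F(x,\xi)-\nabla F(x^*,\xi)\|\le L_2(\xi)\|x-x^*\|$ on $\mathcal C$ with $\mathbb EL_2<\infty$. (ii) The matrix $\bar\Sigma$ is positive definite.

Let $H_k=k^{-1}\sum\nabla F(x_i,\xi_i)$, and let $\Sigma_k$ be the empirical covariance of $F(x_i,\xi_i)$, $i\le k$. Let $Q_k$ be an orthonormal basis of the null space of the constraints active at $x_k$, and $r_k$ its dimension. Define $G_k,\bar\Sigma_k,\Gamma_k,\Sigma_{1,k}$ by substituting $(Q_k,H_k,\Sigma_k)$ for $(Q,H,\Sigma)$. These are the plug-in estimators of [1, 5]. We include the transposes needed for nonsymmetric $H$, and we use the evaluations $F(x_i,\xi_i)$ made by the algorithm where [1] writes $F(x_{i-1},\xi_i)$.

For $p>p_0$, Theorem 2.1 lets us take $Q_k=Q$ for large $k$. The iid matrices $A_i=Q^T\nabla F(x^*,\xi_i)Q$ satisfy $\|A_i\|\le L_i$ and $\mathbb EA_i=G$. The strong law, Lemma A.2(a) and Lemma 2.1(a) give
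$$G_k\to G\ \text{ a.s.},\qquad G_k-G=O_P(k^{1/p-1}+k^{-\beta/2}).\tag{3.1}$$
The last-iterate region of nominal level $1-\nu$ is
$$\mathcal R_k=\{x_k+Q_ku:\ u^T\Sigma_{1,k}^{-1}u\le\alpha_k\chi^2_\nu(r_k)\},$$
where $\chi^2_\nu(r)$ is the upper $\nu$-quantile of the chi-square law with $r$ degrees of freedom.

**Theorem 3.1.** Suppose that Assumptions 2.1 and 3.1 hold.

(a) If $p>p_0$, then $\liminf_kP(x^*\in\mathcal R_k)\ge1-\nu$ for every $\nu\in(0,1)$.

(b) If $p\ge p_2$, then $\Gamma_k\to\Gamma$ in probability.

*Proof.* (a) Put $\bar g=k^{-1}\sum g_i$, which tends to $0$ almost surely. For every $M$,
$$\bar\Sigma_k\succeq k^{-1}\sum g_ig_i^T\mathbf 1\{L_i\le M\}-\bar g\bar g^T\to\mathbb E[b_1b_1^T\mathbf 1\{L_1\le M\}]\quad\text{a.s.}$$
So for each $\epsilon>0$, eventually $\bar\Sigma_k\succeq(1-\epsilon)\bar\Sigma$. The integral defining $\Sigma_1$ is monotone in $\bar\Sigma$ and continuous in $G$. Hence eventually $\Sigma_{1,k}\succeq(1-2\epsilon)\Sigma_1$, and Theorem 2.2(a) applies.

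(b) Take $p=p_2$. Up to finitely many terms,
$$\sum\|g_i-b_i\|^2\le M^2\sum\|u_i\|^2+\sum\chi_iL_i^2\mathbf 1\{L_i>M\}\|u_i\|^2.$$
The first sum is $o(k)$. The second has moment of order $p/2$ at most $C\,\mathbb E[L^p;L>M]\,k^{p/2}$. Hence $\bar\Sigma_k\to\bar\Sigma$ in probability, and (3.1) finishes the proof. ∎

### 3.2 Plug-in intervals without asymptotic normality

Fix $\omega\in\mathbb R^n$ with $Q^T\omega\ne0$. The plug-in interval $\omega^T\bar x_k\pm z(\omega^T\Gamma_k\omega/k)^{1/2}$ covers $\omega^Tx^*$ exactly when $|T_k|\le z$, where
$$T_k=\frac{\omega^T\sum\Delta_i}{(k\,\omega^T\Gamma_k\omega)^{1/2}}.$$
Put $v=G^{-T}Q^T\omega$ and $a_i=(A_i-G)^Tv$. The $a_i$ are iid and centered, with finite $p$-th moment. Define
$$M_k=k^{(1+3\beta)/4},\qquad B=\{i\le k:\|a_i\|>M_k\},$$
$$s_0^2=k\,\omega^T\Gamma\omega,\qquad s_i^2=\alpha_i\,a_i^T\Sigma_1a_i\ \ (i\in B),\qquad s^2=s_0^2+\sum_{i\in B}s_i^2.$$
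Since $\bar\Sigma$ and $\Sigma_1$ are positive definite, $s^2$ is bounded above and below by constant multiples of $k+\sum_{i\in B}\alpha_i\|a_i\|^2$.

**Theorem 3.2.** Suppose that Assumptions 2.1 and 3.1 hold with $p>p_1$. On an enlarged probability space there are, for each $k$, iid standard normal variables $Z_0,\dots,Z_k$, independent of $B$ and the $s_i$, such that
$$\omega^T\sum\Delta_i=s_0Z_0+\sum_{i\in B}s_iZ_i+o_P(s),$$
$$(k\,\omega^T\Gamma_k\omega)^{1/2}=\Big(s_0^2+\sum_{i\in B}s_i^2Z_i^2\Big)^{1/2}+o_P(s).$$

*Proof.* The proof has three steps. We replace the iterates by the linear process $U$, discard the small $a_i$, and show that the remaining $U_i$ are nearly independent Gaussian vectors.

**Step 1.** Put $d_i=v^Tb_i+a_i^TU_i$. We show that
$$\omega^T\sum\Delta_i=-\sum d_i+o_P(\sqrt k),\qquad(k\,\omega^T\Gamma_k\omega)^{1/2}=\Big(\sum d_i^2\Big)^{1/2}+o_P(\sqrt k).\tag{3.2}$$
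For $i\ge N$ we have $g_i=b_i+A_iu_i+R_i'$ with $\|R_i'\|\le L_2(\xi_i)\|u_i\|^2$. Hence
$$v^Tg_i=\omega^T\Delta_i+d_i+a_i^TV_i+a_i^TY_i+v^TR_i'.\tag{3.3}$$
By Lemma A.2(a) and Lemma 2.1(c), both $\mathbb E|\sum a_i^TV_i|^p$ and $\mathbb E(\sum|a_i^TV_i|^2)^{p/2}$ are at most $C\sum\alpha_i^{3p/2-1}$. This is $o(k^{p/2})$, because $p>(2+2\beta)/(1+3\beta)$.

The nonnegative terms $\chi_i(\|a_i\|\|Y_i\|+\|R_i'\|)$ have conditional means at most $C\chi_i(\|Y_i\|+\|u_i\|^2)$. These means sum to $o_P(\sqrt k)$ by Lemma 2.1(d), and only finitely many are nonzero when $\tau<\infty$. By Lemma A.2(b), the terms themselves sum to $o_P(\sqrt k)$. Summing (3.3) and using Lemma 2.1(b) proves the first part of (3.2). The same bounds give $\sum(v^Tg_i-d_i)^2=o_P(k)$.

For the second part, write $k\,\omega^T\Gamma_k\omega=\sum(v_k^T(g_i-\bar g))^2$ with $v_k=G_k^{-T}Q^T\omega$. Here $\sqrt k\,\bar g=o_P(1)$. Lemma 2.1(a) gives $\mathbb E(\sum\chi_iL_i^2\|u_i\|^2)^{p/2}\le Ck^{1-\beta p/2}$. So, by (3.1),
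$$\|v_k-v\|\Big(\sum\|g_i\|^2\Big)^{1/2}=O_P\big((k^{1/p-1}+k^{-\beta/2})(k^{1/2}+k^{1/p-\beta/2})\big).$$
This is $o_P(\sqrt k)$, since $p>1$, $\beta>1/2$ and $\frac1p<\frac{1+3\beta}{2+2\beta}\le\frac{3+\beta}4$. This proves (3.2).

**Step 2.** Let $\pi_k=P(\|a_1\|>M_k)$. Since $p>(2+2\beta)/(1+3\beta)$, there is $\epsilon\in(0,1-\beta)$ with
$$\pi_k\le Ck^{-(1+\beta)/2-\epsilon},\qquad\mathbb E[\|a_1\|^2;\|a_1\|\le M_k]\le CM_k^{2-p}=o(k^\beta).\tag{3.4}$$
As $\sum\mathbb E\|U_i\|^2\le Ck^{1-\beta}$, we get $\mathbb E\sum_{i\notin B}(a_i^TU_i)^2=o(k)$.

Put $\bar a=\mathbb E[a_1;\|a_1\|\le M_k]$, which tends to $0$. The martingale $\sum(a_i\mathbf 1\{i\notin B\}-\bar a)^TU_i$ has variance $o(k)$, and $\sum U_i=O_P(\sqrt k)$ by (2.7). Hence $\sum_{i\notin B}a_i^TU_i=o_P(\sqrt k)$. Moreover, $\mathbb E\sum_{i\in B}\|b_i\|^2=o(k)$ and $\sum(v^Tb_i)^2=s_0^2+o_P(k)$. Therefore
$$\begin{aligned}\sum d_i&=\sum v^Tb_i+\sum_{i\in B}a_i^TU_i+o_P(\sqrt k),\\ \Big(\sum d_i^2\Big)^{1/2}&=\Big(s_0^2+\sum_{i\in B}(a_i^TU_i)^2\Big)^{1/2}+o_P(\sqrt k).\end{aligned}\tag{3.5}$$

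**Step 3.** Let $\ell=\lceil k^{\beta+\epsilon}\rceil$. Call the $\ell$ indices preceding $i\in B$ its window. Let $O$ be the set of indices up to $k$ that lie neither in $B$ nor in a window. By (3.4), $\ell\pi_k+k\ell\pi_k^2\to0$ and $\mathbb E[(\ell+1)|B|]\le Ck^{(1+\beta)/2}$. So, with probability tending to one, the points of $\{0\}\cup B$ are more than $\ell$ apart and $|O|\ge k-k^{(3+\beta)/4}$. We work on this event; on its complement we take fresh normal variables $Z_i$.

Let $\mathcal G$ be generated by $B$ and $(\xi_i)_{i\in B}$. Given $\mathcal G$, the other samples are iid, with the law of $\xi_1$ conditioned on $\|a_1\|\le M_k$. Let $\bar b$ be the mean of $b_1$ under this law, and put $\hat b_j=b_j-\bar b$. Cauchy–Schwarz gives $\|\bar b\|\le C\sqrt{\pi_k}$. Under the same law, $\operatorname{Cov}(\hat b_j)\to\bar\Sigma$, and $\|\hat b_j\|^2$ is uniformly integrable in $k$. Define
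$$X_0=k^{-1/2}\sum_{j\in O}\hat b_j,\qquad X_i=-\alpha_i^{-1/2}\sum_{j=i-\ell}^{i-1}w_{j,i}\hat b_j\quad(i\in B).$$
Given $\mathcal G$, these vectors are centered and independent.

The variables $b_j-\hat b_j\mathbf 1\{j\notin B\}$ are iid and centered, with variance $o(1)$. The sum of $\hat b_j$ over the windows has conditional variance $o(k)$. Hence $\sum b_i=\sqrt kX_0+o_P(\sqrt k)$.

For $j<i-\ell$ and $i\le k$ we have $\|w_{j,i}\|\le Ce^{-ck^\epsilon}$. So $\max_{i\in B}\|U_i-\sqrt{\alpha_i}X_i\|=O_P(\sqrt{\pi_k}+ke^{-ck^\epsilon})$. By Cauchy–Schwarz and $k^{1+\beta}\pi_k^2\to0$,
$$\sum_{i\in B}\|a_i\|\,\|U_i-\sqrt{\alpha_i}X_i\|\le Cs\,(|B|/\alpha_k)^{1/2}\,O_P(\sqrt{\pi_k}+ke^{-ck^\epsilon})=o_P(s).$$

Along any sequence of indices $\ell<i\le k$, (2.10) shows that the conditional covariance of $X_i$ tends to $\Sigma_1$. By (2.7), $\max_j\|w_{j,i}\|^2/\alpha_i\to0$, so the Lindeberg–Feller theorem applies. Weak convergence together with convergence of second moments is convergence in the Wasserstein-2 distance. Hence the conditional law of $X_i$ is within distance $o(1)$ of $\mathcal N(0,\Sigma_1)$, uniformly in $i$. Likewise, the conditional law of $X_0$ is within $o(1)$ of $\mathcal N(0,\bar\Sigma)$.

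Couple each $X_i$ optimally with a Gaussian vector $X_i^*$ of that law, independently over $i\in\{0\}\cup B$ given $\mathcal G$. Define
$$s_0Z_0=-\sqrt k\,v^TX_0^*,\qquad s_iZ_i=-\sqrt{\alpha_i}\,a_i^TX_i^*\quad(i\in B).$$
The differences $X_i-X_i^*$ are conditionally independent and centered. Replacing $X_i$ by $X_i^*$ therefore changes each right side of (3.5) by an amount with conditional second moment $o(s^2)$. Together with (3.2), this proves the theorem. ∎

**Theorem 3.3.** Suppose that Assumptions 2.1 and 3.1 hold with $p>p_1$. Then, for every $z>\sqrt3$,
$$\liminf_{k\to\infty}P(|T_k|\le z)\ge2\Phi(z)-1.$$

*Proof.* Put $\hat s^2=s_0^2+\sum_Bs_i^2Z_i^2$ and $T_k^*=(s_0Z_0+\sum_Bs_iZ_i)/\hat s$. Convexity of $t^{-1/4}$ gives
$$(s/\hat s)^{1/2}\le s_0^2/s^2+\sum_{i\in B}(s_i^2/s^2)|Z_i|^{-1/2},$$
and the right side has bounded mean. So $s/\hat s=O_P(1)$, and Theorem 3.2 gives
$$T_k=T_k^*+o_P(1).\tag{3.6}$$
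Condition on $\mathcal G$. Apply Lemma A.3 to the scales $(s_i)_{i\in B}$ together with $m$ copies of $s_0/\sqrt m$, and let $m\to\infty$. This gives $P(|T_k^*|>z')\le2(1-\Phi(z'))$ for all $z'\ge\sqrt3$. Use (3.6) and let $z'\uparrow z$. ∎

Theorem 3.2 also decides, for each individual problem, whether the normal limit holds.

**Theorem 3.4.** Suppose that Assumptions 2.1 and 3.1 hold with $p>p_1$. Then $\sqrt k\,\omega^T(\bar x_k-x^*)\xrightarrow{d}\mathcal N(0,\omega^T\Gamma\omega)$ if and only if
$$t^{p_2}P(\|a_1\|>t)\to0\quad\text{as }t\to\infty.$$
If instead this quantity tends to $\infty$, then $\sqrt k\,|\omega^T(\bar x_k-x^*)|\to\infty$ and $\omega^T\Gamma_k\omega\to\infty$ in probability.

*Proof.* By Theorem 3.2, $\omega^T\sum\Delta_i=s(Z+o_P(1))$, with $Z$ standard normal and independent of $s\ge s_0$. So the stated limit holds if and only if $s/s_0\to1$ in probability.

We have $s^2-s_0^2\ge c\alpha_k\max_{i\in B}\|a_i\|^2$ and $M_k=o(k^{1/p_2})$. Thus $s/s_0\to1$ forces $\max_{i\le k}\|a_i\|=o_P(k^{1/p_2})$, which is equivalent to the tail condition.

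Conversely, the tail condition gives $\mathbb E\min\{1,\|a_1\|^2/t^2\}=o(t^{-p_2})$. Then
$$\sum\mathbb E\min\{1,\alpha_i\|a_i\|^2/k\}=o\Big(\sum(\alpha_i/k)^{p_2/2}\Big)=o(1),$$
so $s/s_0\to1$.

In the last case, $\max_{i\le k}\|a_i\|/k^{1/p_2}\to\infty$ in probability, so $s/\sqrt k\to\infty$. Both claims follow from Theorem 3.2 and $s/\hat s=O_P(1)$. ∎

For example, take least squares, $F(x,\xi)=X(X^Tx-Y)$, with $x^*$ interior to $\mathcal C$. Suppose that $\mathbb E[XX^T]$ and $\Sigma$ are finite and positive definite, and that $\mathbb E\|X\|^{2p}<\infty$ for some $p>p_1$. Applying Theorem 3.4 to every $\omega$ shows that the average has its usual normal limit if and only if $P(\|X\|>t)=o(t^{-4/(1+\beta)})$.

## 4 Counterexamples

All examples belong to one family. Let $\mathcal C=[-1,1]^3$ and
$$F(x,\xi)=x+\zeta+\eta\,x^{(1)}\mathbf e_2+\big(\theta\,x^{(2)}+\gamma\,(x^{(2)})^2\big)\mathbf e_3.\tag{4.1}$$
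Here $\gamma\in\{0,1/2\}$, and $\xi=(\zeta,\eta,\theta)$ has independent components. The vector $\zeta$ is uniform on $\{-1,1\}^3$, and $\eta,\theta$ are centered.

The mapping $f(x)=x+\gamma(x^{(2)})^2\mathbf e_3$ is strongly monotone on $\mathcal C$. We have $x^*=0$, $Q=G=\Sigma=\Gamma=I$ and $\Sigma_1=I/2$. Assumptions 2.1 and 3.1 hold with $L=2+|\eta|+|\theta|$ whenever $\eta$ and $\theta$ have finite $p$-th moments. Since $F(x^*,\xi)$ is bounded, Assumptions 2.1, 2.2 and 3.1 of [1] hold too.

We fix integers $k_m$ with $k_1$ large and $k_{m+1}=2^{k_m}$.

### 4.1 The three moment thresholds

**Theorem 4.1.** Let $\beta\in(1/2,1)$, $\alpha_0>0$ and $p\ge1$. In each case below there is an instance of (4.1) with $\mathbb EL^p<\infty$ and the stated property.

(a) If $p<p_0$, then almost surely $x_k$ does not converge to $x^*$.

(b) If $p<p_2$, then $\sqrt k\,|\bar x_k^{(2)}|\to\infty$ and $\Gamma_k(2,2)\to\infty$ in probability.

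(c) If $p<p_1$, then $x_k\to x^*$ almost surely, but for $\omega=\mathbf e_3$ we have $|T_{k_m}|\to\infty$ in probability. Thus $\liminf_kP(|T_k|\le z)=0$ for every $z$.

The instances in (a) and (b) are affine, and so is the instance in (c) when $\beta\ge2/3$.

*Proof of (a).* Take $\theta=\gamma=0$, and let $\eta$ be symmetric with $P(|\eta|>t)=t^{-p_0}$ for $t\ge1$. The first coordinate is SDA for a scalar problem with bounded noise. It is independent of $(\eta_k)$, and $x_k^{(1)}/\sqrt{\alpha_k}\xrightarrow{d}\mathcal N(0,1/2)$. Given this coordinate, the events $\{\alpha_k|\eta_kx_k^{(1)}|>1\}$ are independent, with probabilities $\min\{1,(\alpha_k|x_k^{(1)}|)^{p_0}\}$.

We show that these probabilities have an infinite sum almost surely. Give index $i$ the weight $\alpha_i^{3p_0/2}$, a constant multiple of $1/i$. For $\epsilon>0$, consider the weighted fraction of indices $i\le k$ with $|x_i^{(1)}|\le\epsilon\sqrt{\alpha_i}$. Its mean is eventually at most $2\epsilon$. By Markov's inequality and Fatou's lemma, with probability at least $1-4\epsilon$ this fraction is at most $1/2$ for infinitely many $k$. On that event the series diverges. Now let $\epsilon\to0$.

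By Borel–Cantelli, $\alpha_k|\eta_kx_k^{(1)}|>1$ infinitely often. If $x_k\to0$, then eventually $y_k=x_k$, and (2.1) gives $\alpha_k\eta_kx_k^{(1)}\to0$. This is a contradiction.

*Proof of (b).* Take $\theta=\gamma=0$, and let $\eta$ be symmetric with $P(|\eta|>t)=t^{-q}$ for $t\ge1$, where $\max\{p,p_1\}<q<p_2$. Apply Theorem 3.4 with $\omega=\mathbf e_2$, for which $a_i=\eta_i\mathbf e_1$.

*Proof of (c).* Choose $q$ with $\max\{p,p_0\}<q<p_1$. Define $\eta$ and $\theta'\ge0$ by
$$P(\eta=k_m^{1/q})=P(\eta=-k_m^{1/q})=\frac{\log k_m}{2k_m},\qquad P(\theta'=k_m^{\beta/q})=\frac1{k_m^\beta\log^4k_m},$$
with the remaining mass at $0$. There are two cases.

- **Case A**, when $p_1=4/(1+4\beta)$. Take $\theta=0$ and $\gamma=1/2$.
- **Case B**, otherwise, which includes all $\beta\ge2/3$. Take $\theta=\theta'-\mathbb E\theta'$ and $\gamma=0$.

All moments of order below $q$ are finite, so Theorem 2.1 and Lemma 2.1(b) apply.

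Let $k=k_m\to\infty$. Write $R\preceq k^a$ if $R=O_P(k^{a+\epsilon})$ for all $\epsilon>0$, and $R\approx k^a$ if also $1/R\preceq k^{-a}$. For a sequence $h$, let $\|h\|_2$ be the Euclidean norm of $(h_i)_{i\le k}$. Put $\kappa=1/q-\beta/2$. Then $\kappa>1/2>\kappa-\beta/2$.

*The second coordinate.* With probability tending to one, no atom of index above $m$ occurs among the first $k$ samples. Atoms of index below $m$ have size at most $\log_2k$. Put $\eta_i^+=\eta_i\mathbf 1\{|\eta_i|=k^{1/q}\}$ and $\eta_i^-=\eta_i\mathbf 1\{|\eta_i|<k^{1/q}\}$, and define
$$X=\mathcal L[\zeta^{(1)}],\qquad K=\mathcal L[\eta^+X],\qquad X'=\mathcal L[\zeta^{(2)}+\eta^-X].$$
Then $\mathbb EX_i^2\le C\alpha_i$ and $\mathbb EX_i'^2\le C\alpha_i\log^2k$.

Almost surely the iterates are eventually interior, and $|\eta_i|+|\theta_i|=o(i)$. So $x^{(1)}-X$ and $x^{(2)}-\mathcal L[\zeta^{(2)}+\eta X]$ decay faster than any power of $i$. They contribute $O(1)$ to the sums below. We may therefore replace $x^{(1)}$ by $X$ and $x^{(2)}$ by $K+X'$.

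Let $J=\{j\le k:\eta_j^+\ne0\}$ and $\ell=\lceil k^\beta\log^2k\rceil$. Binomial and union bounds show that, with probability tending to one:

- $\frac12\log k\le|J|\le2\log k$ and $J\subset[k/\log^2k,\,k-\ell]$;
- the windows $(j,j+\ell]$, $j\in J$, are disjoint;
- $\theta_i'<k^{\beta/q}$ for every $i$ in these windows.

The set $J$ is independent of $X$, so $\max_J|X_j|\preceq k^{-\beta/2}$. By (2.10) and Markov's inequality, with probability tending to one at least half of the $j\in J$ satisfy $|X_j|\ge k^{-\beta/2}/\log k$.

For $j\in J$, the weights $w_{j,i}$ are positive, and $w_{j,i}\ge\alpha_j/2$ for $j<i\le j+1/(2\alpha_j)$. With (2.7), this shows that $\sum_iw_{j,i}$ and $\alpha_j^{-1}\sum_iw_{j,i}^2$ lie between positive constants. Beyond the window of $j$, the weights are smaller than any power of $k$. Consequently
$$\sum|K_i|\preceq k^\kappa,\qquad\|K\|_2\approx k^{\kappa-\beta/2},\qquad\sum K_i\approx k^\kappa.\tag{4.2}$$
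The lower bound in the last relation is Lemma A.2(c), applied to the independent signs of $\eta_j$, $j\in J$.

*The statistic.* Write $F^{(l)}$ for the sequence of $l$-th coordinates of $F(x_i,\xi_i)$, and use bars for averages up to $k$. Lemma 2.1(b) gives
$$\sum x_i^{(3)}=-\sum\theta_ix_i^{(2)}-\gamma\|x^{(2)}\|_2^2+O_P(\sqrt k).\tag{4.3}$$
Put $t=\bar\theta+2\gamma\bar x_k^{(2)}$. Then $H_k=I+\bar\eta\,\mathbf e_2\mathbf e_1^T+t\,\mathbf e_3\mathbf e_2^T$, and the last row of $H_k^{-1}$ is $(t\bar\eta,-t,1)$. Here $t$ and $\bar\eta$ are $o_P(1)$. Also $\|F^{(1)}\|_2\le2\sqrt k$ and $\|F^{(2)}\|_2\preceq k^\kappa$. Hence
$$(k\,\Gamma_k(3,3))^{1/2}\le O_P(\sqrt k)+|t|\,\|F^{(2)}\|_2+\|\theta x^{(2)}\|_2.\tag{4.4}$$

*Case A.* We have $2\kappa-\beta=2/q-2\beta>1/2>1-\beta$. So (4.2) and (4.3) give $\sum x_i^{(3)}\approx k^{2\kappa-\beta}$. Since $t=\bar x_k^{(2)}\preceq k^{-\beta/2}$, the right side of (4.4) is $\preceq k^{1/2}$. Hence $|T_k|\to\infty$.

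*Case B.* The sequence $(\theta_i)$ is independent of $K$ and $X'$. Truncating $\theta'$ above its $m$-th atom changes its mean by an exponentially small amount, and leaves a variance at most $Ck^\beta$. Since $\mathbb E\|X'\|_2^2\preceq k^{1-\beta}$, both $\sum\theta_iX_i'$ and $\|\theta X'\|_2$ are $\preceq k^{1/2}$.

Inside the windows, $\theta_i=\theta_i^--\vartheta$. Here $\theta_i^-$ is the centered version of $\theta_i'\mathbf 1\{\theta_i'<k^{\beta/q}\}$, so $|\theta_i^-|\le\log_2k$, and
$$\vartheta=\mathbb E[\theta';\theta'\ge k^{\beta/q}]\approx k^{-\beta(1-1/q)}.$$
Outside the windows $K$ is negligible. By (4.2), both $\sum\theta_i^-K_i$ and $\|\theta K\|_2$ are $\preceq k^{\kappa-\beta/2}\le k^{1/2}$. Thus (4.3) shows that $\sum x_i^{(3)}-\vartheta\sum K_i\preceq k^{1/2}$, while
$$\vartheta\sum K_i\approx k^{\kappa'},\qquad\kappa'=\kappa-\beta\Big(1-\frac1q\Big)=\frac{1+\beta}q-\frac{3\beta}2>\frac12.$$
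Finally, Lemma A.2(a) gives $t=\bar\theta\preceq k^{1/q-1}$. So the right side of (4.4) is $\preceq k^{\max\{1/2,\ \kappa-(1-1/q)\}}$. Both exponents are below $\kappa'$, and again $|T_k|\to\infty$. ∎

The failure in (b) is caused by the algorithm. In that example the SAA solution is eventually $-(I+\bar\eta\,\mathbf e_2\mathbf e_1^T)^{-1}\bar\zeta$, which is asymptotically normal at rate $\sqrt k$ with covariance $I$.

### 4.2 The critical value $\sqrt3$

**Theorem 4.2.** For every $z\in(0,\sqrt3)$ there are $\beta\in(1/2,1)$ and an affine instance of (4.1), with $\mathbb EL^p<\infty$ for all $p<p_2$, such that for $\omega=\mathbf e_2$
$$\liminf_kP(|T_k|\le z)<2\Phi(z)-1.$$

*Proof.* Take $\theta=\gamma=0$. For $\sigma>0$ and $\lambda\in(0,1)$, let $\eta$ take each of the values $\pm\sigma(2k_m/\alpha_{k_m})^{1/2}$ with probability $\lambda/(2k_m)$, and let it vanish otherwise. It has all moments of order below $p_2$.

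At $k=k_m$ we have $s_0^2=k$ and, with probability tending to one, $s_i^2=\sigma^2k(i/k)^{-\beta}$ for $i\in B$. The points $i/k$, $i\in B$, converge to a Poisson process $(t_j)$ of intensity $\lambda$ on $(0,1)$. By (3.6),
$$T_{k_m}\xrightarrow{d}T=\frac{Z_0+\sum_j\sigma t_j^{-\beta/2}Z_j}{(1+\sum_j\sigma^2t_j^{-\beta}Z_j^2)^{1/2}},$$
and $T$ has no atoms. Define
$$\Psi(u)=\Phi(z\sqrt{1+u^2}-u)+\Phi(z\sqrt{1+u^2}+u)-2\Phi(z),$$
a symmetrized form of the function in the expansion of Hall and Wang [17]. Conditioning on the number of Poisson points gives
$$P(|T|\le z)\le2\Phi(z)-1+\lambda e^{-\lambda}I(\sigma)+\frac{\lambda^2}2,\qquad I(\sigma)=\int_0^1\mathbb E\,\Psi(\sigma t^{-\beta/2}|Z_1|)\,dt.$$

The function $\Psi$ is bounded, and Taylor's formula gives
$$\Psi(u)=\tfrac16z(z^2-3)\Phi'(z)\,u^4+O(u^6).$$
Put $a=2/\beta\in(2,4)$. Substituting $u=\sigma t^{-\beta/2}|Z_1|$ and using dominated convergence,
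$$\lim_{\sigma\to0}\sigma^{-a}I(\sigma)=a\,\mathbb E|Z_1|^a\int_0^\infty\Psi(u)u^{-1-a}\,du.$$
Since $z^2<3$, the last integral tends to $-\infty$ as $a\uparrow4$. Choose $\beta$ close to $1/2$, then $\sigma$ so small that $I(\sigma)<0$, and finally $\lambda$ small. ∎

## Appendix

**Lemma A.1** ([18]). Let $A_k,B_k,C_k\ge0$ be $\mathcal F_k$-measurable, with $\mathbb E[A_{k+1}\mid\mathcal F_k]\le A_k-B_k+C_k$. If $\sum_kC_k<\infty$ almost surely, then $A_k$ converges and $\sum_kB_k<\infty$ almost surely.

**Lemma A.2.**

(a) (von Bahr–Esseen inequality.) If $d_j$ are martingale differences in a Euclidean space and $1\le p\le2$, then $\mathbb E\|\sum_jd_j\|^p\le6\sum_j\mathbb E\|d_j\|^p$.

(b) (Lenglart's inequality.) If $h_i\ge0$ is $\mathcal F_{i+1}$-measurable and $s,t>0$, then $P(\sum h_i>t)\le s/t+P(\sum\mathbb E[h_i\mid\mathcal F_i]>s)$.

(c) (Erdős [19].) If at least $m$ of the real numbers $t_j$ satisfy $|t_j|\ge t>0$, and $\varepsilon_j$ are independent uniform signs, then $P(|\sum_j\varepsilon_jt_j|<t)\le C/\sqrt m$.

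Part (a) holds in every dimension because $\|x+h\|^p\le\|x\|^p+p\|x\|^{p-2}x^Th+6\|h\|^p$, which is proved like (2.4). Part (b) follows by stopping before the sum of conditional means exceeds $s$ and applying Markov's inequality.

**Lemma A.3** ([12]; see [13, Theorem 3.1 and Corollary 2]). Let $Z_1,\dots,Z_m$ be iid standard normal, and let $\sigma_1,\dots,\sigma_m\ge0$ not all vanish. For every $z\ge\sqrt3$,
$$P\Big(\Big|\sum_j\sigma_jZ_j\Big|>z\Big(\sum_j\sigma_j^2Z_j^2\Big)^{1/2}\Big)\le2(1-\Phi(z)).$$
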